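# Logarithmic Utility Is the Threshold for Optimal Stationary Fishing in Age-Structured Models with Nondecreasing Selectivity and Constant Recruitment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** This article asks when stationary fishing is globally optimal in the cohort model used for stock assessment. The number of cohorts and their weights are arbitrary. Fishing mortality is bounded, selectivity does not fall with age, and natural mortality does not rise with age. First, under constant recruitment, stationary fishing maximizes long-run average utility in every such fishery if and only if utility is concave in the logarithm of yield. In particular, no plan has a long-run geometric mean yield above the maximum sustainable yield. Second, consider logarithmic utility, exogenous stationary recruitment and plans fixed in advance. If the stationary fishing rate is unique, every optimal trajectory converges to it, whatever the discount factor and the initial age structure. Third, under a stock-recruitment relationship, an inequality in one variable is sufficient for the geometric mean bound, and an example shows that some condition is needed. The constant recruitment results are also proved for the Northern Stock of hake, whose selectivity is not monotone.

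## 1 Introduction

In an age-structured fishery a single fishing rate acts on all cohorts at once, and the resulting optimization problem is not concave. It has been known since Clark, Edwards and Friedlaender (1973) and Hannesson (1975) that pulses of fishing separated by closures can outperform every constant rate. Spulber (1983) obtains pulses in a stochastic model. Belyakov and Veliov (2014) show, through second order conditions, that periodic effort can beat constant effort. Da Rocha, Gutiérrez and Antelo (2012) compute optimal pulses for the Northern Stock of hake.

Management advice nevertheless rests on constant rates such as $F_{\max}$ and $F_{msy}$. The paper from which we start, cited as [S], characterizes the stationary solution of the discounted problem in the model of Virtual Population Analysis. It shows that this solution is $F_{msy}$ when yield is maximized without discounting. It then computes trajectories from the first order conditions, *assuming* that they converge to the stationary solution. This leaves open when the stationary solution is a global optimum and when optimal trajectories approach it.

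Partial answers exist. Tahvonen (2009a) proves saddle point results under knife-edge selectivity, for two age classes and, under conditions that include a low interest rate, for any number. Tahvonen (2009b) finds that both cycles and smooth harvesting can be optimal. Numerical work indicates that pulses tend to vanish when price responds enough to quantity (Steinshamn and Golubtsov, 2014). Da Rocha, García-Cutrín, Gutiérrez and Touza (2016) study constant elasticity preferences in age-structured models, and the association of logarithmic utility with constant harvest rates goes back at least to Deriso (1985). We know of no earlier result that identifies how much concavity excludes pulses, or that proves global convergence in the Baranov model with graded selectivity and any discount factor.

We obtain both when selectivity is nondecreasing in age and natural mortality is nonincreasing. First, under constant recruitment, relative risk aversion of at least one is necessary and sufficient for stationary fishing to be optimal in all such fisheries (Propositions 1 and 2). Second, for logarithmic utility and exogenous recruitment, uniqueness of the stationary rate implies convergence of every solution of the first order conditions (Proposition 5). In the same setting, finite horizon plans on a grid of rates can be optimized globally in polynomial time (Proposition 6). Third, with a stock-recruitment relationship we give a sufficient condition for the global optimality of $F_{msy}$, and show that no unconditional statement is possible (Propositions 3 and 4).

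These results come from one observation: the logarithm of Baranov's yield is supermodular in the fishing rates of different years. The tools applied to it are classical, namely the rearrangement inequality of Lorentz (1953) and the lattice methods of Topkis (1978). Amir, Mirman and Perkins (1991) use lattice methods in growth models with one state variable. De Lara, Gajardo and Ramírez (2009) use a different order property, monotonicity of the stock dynamics, to study viability.

Section 2 sets out the model. Section 3 compares reference points with arbitrary plans, Section 4 treats discounting, and Section 5 treats the hake stock. Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Age-Structured Model

There are $A\ge2$ ages, and we write $n=A-1$. Age $a$ has selectivity $p_a\ge0$, natural mortality $m_a\ge0$ and unit value $v_a\ge0$, which is either weight or price times weight. At least one age has $p_av_a>0$. We set $p_a=0$ for $a\le0$.

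A *plan* is a sequence of fishing rates $F_t\in[0,\bar F]$, $t\ge0$, where $0<\bar F<\infty$. As in [S], plans are fixed in advance. Abundance and yield follow

$$N^{a+1}_{t+1}=e^{-p_aF_t-m_a}N^a_t,\qquad Y_t=\sum_{a=1}^A v_a\,c_a(F_t)\,N^a_t ,$$

where $c_a$ is Baranov's catch fraction,

$$c_a(F)=\frac{p_aF}{p_aF+m_a}\left(1-e^{-p_aF-m_a}\right)=p_aF\int_0^1e^{-(p_aF+m_a)r}\,dr .$$

**Assumption 1.** $p_1\le\dots\le p_A$ and $m_1\ge\dots\ge m_A$.

This covers knife-edge and logistic selectivity with constant natural mortality. It does not restrict growth or prices.

Recruitment $R_t=N^1_t$, $t\ge1$, is of one of two kinds.

* *Exogenous recruitment.* The sequence $(R_t)_{t\in\mathbb Z}$ is positive, strictly stationary and unaffected by fishing. The initial abundances are positive and may be random. All these variables have integrable logarithms. Lognormal shocks and *constant recruitment* are special cases. In the constant case the initial population is also deterministic.
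* *Stock-dependent recruitment.* The model is deterministic, the initial abundances are positive, and $R_{t+1}=\Psi(S_t)$ with $\Psi>0$ on $(0,\infty)$. Here $S_t=\sum_a g_aN^a_t$ is spawning biomass, and the $g_a\ge0$ are not all zero.

Let $\ell_a=\exp(-\sum_{j<a}m_j)$. For $t\ge A$,

$$N^a_t=R_{t-a+1}\,\ell_a\exp\Big(-\sum_{i=1}^{n}p_{a-i}F_{t-i}\Big).\tag{1}$$

### 2.1 Stationary Populations

At a constant rate $F$, survival to age $a$ is $\phi_a(F)=\ell_a\exp(-F\sum_{j<a}p_j)$. Put $y_a(F)=v_ac_a(F)\phi_a(F)$. Yield and spawning biomass per recruit are

$$y(F)=\sum_a y_a(F),\qquad s(F)=\sum_a g_a\phi_a(F).$$

Under exogenous recruitment, (1) and stationarity give one function $G$ such that

$$E\log Y_t=G(F_t,F_{t-1},\dots,F_{t-n}),\qquad t\ge A .$$

The *stationary yield* is $\mathcal Y(F)=\exp G(F\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. With constant recruitment $R$ it equals $Ry(F)$, and its maximizers are the usual $F_{\max}$.

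Under stock-dependent recruitment, a stationary population at rate $f$ has $S_f=R_fs(f)>0$, $R_f=\Psi(S_f)$ and yield $Y_f=R_fy(f)$. In both cases the largest stationary yield is denoted by $MSY$.

## 3 Reference Points and Fluctuating Plans

The *geometric mean yield* of a plan is

$$\limsup_{T\to\infty}\ \exp\Big(\frac1T\sum_{t<T}E\log Y_t\Big).$$

Below, $K$ and $O(1)$ denote bounds that depend on the fishery and its initial population, but not on the plan or the horizon. A twice differentiable function is *supermodular* if all its cross partial derivatives are nonnegative.

### 3.1 $F_{\max}$

**Lemma 1.** *Let Assumption 1 hold. Let $\nu>0$ and $k_a\ge0$, with $k_ap_a>0$ for some $a$. Then*

$$L(x_0,\dots,x_n)=\log\sum_a k_a\Big[c_a(x_0)\exp\Big(-\sum_{i=1}^np_{a-i}x_i\Big)\Big]^\nu$$

*is supermodular. Moreover, $L-\log x_0$ is smooth on $[0,\bar F]^{n+1}$, and each of its derivatives is bounded independently of the $k_a$.*

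**Proof.** See Appendix. ∎

Heavier fishing in one year shifts the catch towards young fish. These are the fish least affected by fishing in any other year. Fishing rates at different dates are therefore complements for logarithmic yield.

The next lemma is a pointwise form of Lorentz's inequality.

**Lemma 2.** *Let $H$ be $C^2$ and supermodular on $[0,\bar F]^{n+1}$. Fix $f\in[0,\bar F]$ and put $H_i(F)=\int_f^F\partial_iH(r\mathbf 1)\,dr$. Then*

$$H(x)\le H(f\mathbf 1)+\sum_{i=0}^nH_i(x_i),\tag{2}$$

*with equality when all $x_i$ coincide. Consequently, for every plan,*

$$\sum_{t=n}^{T-1}H(F_t,\dots,F_{t-n})\le\sum_{t=n}^{T-1}H(F_t\mathbf 1)+O(1).\tag{3}$$

**Proof.** See Appendix. ∎

**Proposition 1.** *Under Assumption 1 and exogenous recruitment, every plan satisfies*

$$\sum_{t<T}E\log Y_t\le\sum_{t<T}\log\mathcal Y(F_t)+K\qquad\text{for all }T.\tag{4}$$

*Hence the largest geometric mean yield is $MSY$. If $\mathcal Y$ has a unique maximizer, then every plan either converges to it or has $\sum_{t<T}(E\log Y_t-\log MSY)\to-\infty$.*

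**Proof.** By Lemma 1 with $\nu=1$ and differentiation under the expectation, $G-\log x_0$ is smooth and supermodular on the closed cube. Apply (3) to it. In each of the first $A$ periods, $E\log Y_t-\log F_t$ and $\log\mathcal Y(F_t)-\log F_t$ are bounded. This proves (4), both sides of which are $-\infty$ if some rate is zero.

A constant plan attains $MSY$ from period $A$ on. A plan that does not converge to a unique maximizer has $\log\mathcal Y(F_t)\le\log MSY-\varepsilon$ infinitely often, for some $\varepsilon>0$. ∎

Thus the ordinary equilibrium yield curve bounds the performance of every plan, including plans that never approach an equilibrium.

Now let $U$ be continuous and strictly increasing on $(0,\infty)$, with $U(0)$ defined as the limit. In a fishery with constant recruitment, we say that *stationary fishing is optimal for $U$* if every plan satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}U(Y_t)\le U(MSY).$$

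**Proposition 2.** *The following are equivalent.*

*i) Stationary fishing is optimal for $U$ in every fishery that has constant recruitment and satisfies Assumption 1.*

*ii) The function $x\mapsto U(e^x)$ is concave.*

*If ii) fails, then i) already fails with two cohorts of equal selectivity and equal natural mortality.*

**Proof.** See Appendix. ∎

For smooth $U$ with $U'>0$, condition ii) reads $-YU''(Y)/U'(Y)\ge1$. For $U=Y^{1-\gamma}/(1-\gamma)$ the threshold is exactly $\gamma=1$. If $U'$ is an inverse demand curve, the condition says that the price elasticity of demand is at most one in absolute value.

### 3.2 $F_{msy}$

With stock-dependent recruitment, a first bound is immediate.

**Corollary 1.** *Let Assumption 1 hold and let $\Psi\le\bar R$. Suppose that a maximizer $F_{\max}$ of $y$ supports a stationary population with recruitment $R^0$. Then no plan has a geometric mean yield above $(\bar R/R^0)\,MSY$.*

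**Proof.** No cohort is larger than it would be under constant recruitment $\bar R$. Proposition 1 gives the bound $\bar Ry(F_{\max})$, and $R^0y(F_{\max})\le MSY$. ∎

This settles the hockey-stick relationship whenever $F_{\max}$ leaves the stock on the plateau.

For a rising curve, fix a stationary population at a rate $f>0$, and suppose that for some $\theta\in(0,1)$

$$\Psi(S)\le R_f\,(S/S_f)^\theta\qquad\text{for all }S>0.\tag{5}$$

For Shepherd's relationship $\Psi(S)=\alpha S/(1+(S/D)^b)$ and for Ricker's, $\log\Psi$ is concave in $\log S$. So (5) holds with $\theta$ equal to the elasticity of $\Psi$ at $S_f$, provided that this elasticity is positive.

Let $\nu=1/(1-\theta)$ and let $\pi_a=y_a(f)/y(f)$ be the stationary catch shares. Define

$$\Lambda(F)=(1-\theta)\log\sum_{a:\,\pi_a>0}\pi_a\Big(\frac{y_a(F)}{y_a(f)}\Big)^{\nu}+\theta\Big[\Big(\frac{s(F)}{s(f)}\Big)^{\nu}-1\Big].$$

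**Proposition 3.** *Under Assumption 1 and (5), every plan satisfies*

$$\sum_{t<T}\log(Y_t/Y_f)\le\sum_{t<T}\Lambda(F_t)+K\qquad\text{for all }T.\tag{6}$$

*If $\Lambda\le0$ on $(0,\bar F]$, then $Y_f=MSY$ and no plan has a larger geometric mean yield. If $\Lambda(F)<0$ for all $F\ne f$, then every plan either converges to $f$ or makes the left side of (6) tend to $-\infty$.*

**Proof.** See Appendix. ∎

The function $\Lambda$ involves only per-recruit curves and one elasticity. It vanishes at $f$. When $\theta$ is the elasticity of $\Psi$ at $S_f$,

$$\Lambda'(f)=\frac{y'(f)}{y(f)}+\frac{\theta}{1-\theta}\,\frac{s'(f)}{s(f)}\tag{7}$$

is the derivative of the logarithm of stationary yield. It therefore vanishes at an interior $F_{msy}$.

**Corollary 2.** *Let Assumption 1 hold. Suppose that $y$ has a unique maximizer on $[0,\bar F]$, which is interior and has $y''<0$. Then there is $\alpha_0$ with the following property. For every Beverton–Holt relationship $\Psi(S)=\alpha S/(1+S/D)$ with $\alpha>\alpha_0$, the constant plan $F_{msy}$ maximizes geometric mean yield from every initial population, and $\Lambda(F)<0$ for all $F\neq F_{msy}$.*

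**Proof.** See Appendix. ∎

### 3.3 The Role of the Assumptions

**Proposition 4.** *In each of the following cases there is a two-cohort fishery, with equal natural mortalities, in which a cycle of period two has a geometric mean yield above $MSY$.*

*i) Recruitment is constant, $p_1=1$, and $p_2$ is any given number in $(0,1)$.*

*ii) $p_1=p_2=1$ and recruitment is Beverton–Holt with any sufficiently large $\alpha$. Only the unit values and the scale $D$ vary with $\alpha$.*

**Proof.** See Appendix. ∎

The restriction on selectivity in Proposition 1 therefore cannot simply be dropped. Nor can steep recruitment alone replace the condition on $\Lambda$.

## 4 Optimal Management

In this section recruitment is exogenous. For $\beta\in(0,1)$ the manager maximizes

$$W=\sum_{t=0}^\infty\beta^t\big[E\log Y_t-C(F_t)\big].\tag{8}$$

The effort cost $C$ is any twice continuously differentiable function on $[0,\bar F]$, possibly zero. No precautionary constraint is imposed. The first order conditions are $F_t>0$ and $\partial W/\partial F_t\ge0$, with equality if $F_t<\bar F$.

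### 4.1 Convergence to the Stationary Solution

Define

$$M_\beta(F)=\sum_{i=0}^n\beta^i\,\partial_iG(F\mathbf 1)-C'(F).$$

With constant recruitment,

$$M_\beta(F)=\frac1{y(F)}\sum_av_a\phi_a(F)\Big[c_a'(F)-c_a(F)\sum_{i=1}^{a-1}\beta^ip_{a-i}\Big]-C'(F).$$

If also $C=0$, then $M_\beta=0$ is the stationary condition for maximizing discounted yield. In that case the logarithm leaves the reference point unchanged.

A *stationary rate* is a zero of $M_\beta$ in $(0,\bar F)$, or $\bar F$ itself if $M_\beta(\bar F)\ge0$. Since $M_\beta(0+)=+\infty$, there is a smallest stationary rate $F^-$ and a largest one $F^+$. The initial population is *in equilibrium at $f$* if $N_0^a=R_{1-a}\phi_a(f)$ for all $a$.

**Proposition 5.** *Under Assumption 1 and exogenous recruitment, (8) has a maximizer, and the following statements hold.*

*a) From any initial population, every solution of the first order conditions satisfies*

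$$F^-\le\liminf F_t\le\limsup F_t\le F^+.$$

*In particular, if the stationary rate is unique, every optimal plan converges to it.*

*b) If the initial population is in equilibrium at some rate in $[0,\bar F]$, then some optimal plan is monotone in time and converges to a stationary rate.*

*c) If $f$ maximizes an antiderivative of $M_\beta$ on $(0,\bar F]$, then the constant plan $f$ is optimal from the equilibrium at $f$.*

*d) Suppose that $w=\log\mathcal Y-C$ has a unique maximizer, which is interior and has $w''<0$. Then, for each $\beta$ sufficiently close to one, all optimal plans from all initial populations converge to the same rate.*

**Proof.** See Appendix. ∎

For the objective (8), part a) supplies the convergence that an algorithm such as that of [S] has to assume. Parts b) to d) allow several stationary rates.

### 4.2 Computing Optimal Trajectories

Dynamic programming on a grid of age structures has a cost that is exponential in $A$. Supermodularity avoids this. We use the following result of Schrijver (2000). Let a function on the lower sets of a given finite partial order satisfy $h(X\cup Z)+h(X\cap Z)\le h(X)+h(Z)$. Then it can be minimized with a number of evaluations and arithmetic operations that is polynomial in the size of the order.

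**Proposition 6.** *Let Assumption 1 hold with exogenous recruitment. Truncate (8) after $T$ periods and restrict the rates to a grid $0<f_1<\dots<f_J\le\bar F$. A global maximizer among the $J^T$ plans can be found with a number of objective evaluations and arithmetic operations that is polynomial in $T$ and $J$.*

**Proof.** Each $\log Y_t$ has the form in Lemma 1. For $t<A$, set $x_i=0$ for $i>t$ and absorb the initial abundances into the $k_a$. The objective is therefore supermodular. Identify a plan with the set $\{(t,j):j\ge2,\ f_j\le F_t\}$. These sets are the lower sets of $T$ disjoint chains. Their unions and intersections correspond to pointwise maxima and minima of plans. Apply Schrijver's result to the negative of the objective. ∎

With constant recruitment, one evaluation takes $O(AT)$ operations.

## 5 The Northern Stock of Hake

Table 2 of [S] gives the following data. Age 0 is not fished.

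| Age | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8–10 |
|---|---|---|---|---|---|---|---|---|
| Selectivity | 0.06 | 0.54 | 1.15 | 1.03 | 1.52 | 2.09 | 2.43 | 2.43 |
| Weight | 0.13 | 0.22 | 0.34 | 0.60 | 0.98 | 1.44 | 1.83 | 2.68 |
| Price | 2.93 | 3.42 | 3.85 | 4.55 | 5.22 | 5.81 | 6.22 | 6.92 |

Selectivity falls between ages 3 and 4, so Assumption 1 fails. The conclusions nevertheless hold for rates up to twelve times the status quo rate of 0.25.

**Proposition 7.** *Take these data, with yield measured in weight or in revenue, any natural mortality common to all ages, and $\bar F\le3$. Under constant recruitment, $G$ is supermodular, the conclusions of Propositions 1 and 5 hold, and stationary fishing is optimal for every $U$ satisfying Proposition 2 ii). The conclusion of Corollary 1 also holds for this stock.*

**Proof.** See Appendix. ∎

The following evaluation is numerical and is not part of the proposition. With natural mortality 0.2 and the rounded data of [S], yield per recruit in weight peaks near $F=0.17$. The Shepherd curve calibrated in [S] has $\alpha=2.4879$ and $b=1.7602$. For rates between 0.15 and 0.20, its stationary recruitment is within 1% of its maximum. Corollary 1 then limits the gain of any plan over $MSY$, in geometric mean, to 1%.

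## 6 Conclusions

Under Assumption 1 and constant recruitment, maximum sustainable yield has an exact dynamic meaning: it is the largest geometric mean yield that any plan can deliver. Pulses can raise long-run average utility only if relative risk aversion is below one somewhere. With logarithmic utility and exogenous recruitment, convergence of optimal trajectories can be established from the stationary equation alone.

The results concern plans fixed in advance, so they do not bound the value of reacting to observed recruitment. For stock-dependent recruitment we have only a sufficient condition, and only without discounting. Proposition 4 shows that a complete characterization in that case must depend on more than selectivity and the steepness of recruitment.

## A Appendix

### Proof of Lemma 1

Discard the ages with $k_ap_a=0$. Put $h_{a0}(x_0)=\log c_a(x_0)$ and $h_{ai}(x_i)=-p_{a-i}x_i$ for $i\ge1$. Then

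$$L=\log\sum_ak_a\exp\Big(\nu\sum_ih_{ai}(x_i)\Big).$$

Let $\pi_a$ be the share of age $a$ in this sum. For $i\ne j$,

$$\partial_i\partial_jL=\nu^2\,\mathrm{Cov}_\pi(h'_{\cdot i},h'_{\cdot j})=\nu^2\sum_{a<a'}\pi_a\pi_{a'}(h'_{ai}-h'_{a'i})(h'_{aj}-h'_{a'j}).\tag{9}$$

It suffices to show that each $h'_{ai}$ is nonincreasing in $a$. For $i\ge1$ this is immediate from Assumption 1. For $i=0$, let

$$\tau(z)=\frac{\int_0^1re^{-zr}dr}{\int_0^1e^{-zr}dr}=\frac1z-\frac1{e^z-1},\qquad\eta(x,m)=x\,\tau(x+m).$$

Then

$$h'_{a0}(x_0)=\frac{1-\eta(p_ax_0,m_a)}{x_0}.\tag{10}$$

The function $\tau$ is decreasing, because its derivative is minus a variance. So $\eta$ is decreasing in $m$. The function $z\tau(z)=1-z/(e^z-1)$ is strictly increasing. Writing $\eta=\frac{x}{x+m}\cdot(x+m)\tau(x+m)$ shows that $\eta$ is strictly increasing in $x$. By Assumption 1, (10) is nonincreasing in $a$.

Finally, $\log(c_a(x_0)/x_0)$ is smooth on $[0,\bar F]$. Each derivative of $L-\log x_0$ is a polynomial in $\pi$-averages of bounded functions that do not involve the $k_a$. ∎

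### Proof of Lemma 2

Let $\Delta(x)=H(x)-\sum_iH_i(x_i)$. Along the diagonal its derivative is zero, so it equals $H(f\mathbf 1)$ there.

Given $x$, let $x(r)$ have coordinates $\min(x_i,r)$. As $r$ runs from $\min_ix_i$ to $\max_ix_i$, this point moves from the diagonal to $x$. Except at finitely many $r$,

$$\frac{d}{dr}\Delta(x(r))=\sum_{i:\,x_i>r}\big[\partial_iH(x(r))-\partial_iH(r\mathbf 1)\big]\le0.$$

The inequality holds because $x(r)\le r\mathbf 1$, and the two points have the same $i$th coordinate in each term. This proves (2).

It follows that

$$H(F_t,\dots,F_{t-n})-H(F_t\mathbf 1)\le\sum_{i=1}^n\big[H_i(F_{t-i})-H_i(F_t)\big].$$

The right side telescopes when summed over $t$, and the $H_i$ are bounded. This proves (3). ∎

### Yield curves with two maxima

The examples use the following construction.

**Lemma 3.** *Let $P,Q\in C^1[0,\bar F]$, with $P'>0$ and $Q(0)=0<Q(\bar F)$. Define the continuous function*

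$$\rho(F)=\frac{Q(F)-Q(\bar F)}{P(\bar F)-P(F)},\qquad\rho(\bar F)=-\frac{Q'(\bar F)}{P'(\bar F)}.$$

*Suppose that $\max\rho>\max\{0,\rho(\bar F)\}$. Let $f_1$ maximize $\rho$, and put $f_2=\bar F$ and $\kappa=1/\rho(f_1)$. Then $0<f_1<f_2$, and both points maximize $P+\kappa Q$.*

**Proof.** Since $\rho(0)<0$, the point $f_1$ is interior. The inequality $\kappa\rho(F)\le1$ rearranges to $(P+\kappa Q)(F)\le(P+\kappa Q)(\bar F)$, with equality at $f_1$. ∎

Take $A=2$, $m_1=m_2=m>0$, $p_1=1$, $p_2=p\in(0,1]$, $v_1=1$, $v_2=\kappa e^m$ and $R=1$. Write $c(F)=\frac{F}{F+m}(1-e^{-F-m})$. For $t\ge2$,

$$Y_t=c(F_t)+\kappa\,c(pF_t)e^{-F_{t-1}}.\tag{11}$$

Stationary yield is $P+\kappa Q$, with $P=c$ and $Q(F)=c(pF)e^{-F}$. We have

$$P'(F)=\frac{m(1-e^{-F-m})}{(F+m)^2}+\frac{Fe^{-F-m}}{F+m}\ge\frac{m(1-e^{-m})}{(F+m)^2},$$

whereas $Q'(F)=O(e^{-F})$. As $\bar F\to\infty$, therefore, $\rho(\bar F)\to0$ and $\rho(1)\to Q(1)/(1-c(1))>0$. So Lemma 3 applies for all large $\bar F$, and we use it to choose $\kappa$, $f_1$ and $f_2$.

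### Proof of Proposition 2

Assume ii). A supporting line gives $\lambda>0$ such that

$$U(Y)\le U(MSY)+\lambda\log(Y/MSY)$$

for all $Y$. Summing and applying (4) gives i).

Assume i), and take the fishery (11) with $p=1$. Both $f_1$ and $f_2$ give stationary yield $MSY$. Alternating between them gives the yields

$$c(f_1)(1+\kappa e^{-f_2})=e^{-\delta}MSY,\qquad c(f_2)(1+\kappa e^{-f_1})=e^{\delta}MSY,$$

where $\delta=\log(c(f_2)/c(f_1))>0$. Multiplying both unit values by a constant makes $MSY$ equal to any given $e^x$. Hence i) implies

$$U(e^{x-\delta})+U(e^{x+\delta})\le2U(e^x)\qquad\text{for all }x.\tag{12}$$

Now let $m\to0$ and $\bar F\to\infty$, keeping $\bar F$ large enough for Lemma 3. Then $\rho(F)\to1-e^{-F}$ uniformly on bounded intervals. This limit is strictly increasing, so the maximizers $f_1$ tend to infinity. Thus $c(f_1)\to1$ and $\delta\to0$.

For each such $\delta$, (12) says that the piecewise linear interpolant of $U(e^x)$ on $\delta\mathbb Z$ is concave. By continuity, these interpolants converge to $U(e^x)$. This proves ii). Only two-cohort fisheries of the stated kind were used. ∎

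### Proof of Proposition 3

We may assume that all rates before $T$ are positive. Put $z_t=(R_t/R_f)^{1/\theta}$, with $R_0=N_0^1$. By (5),

$$z_{t+1}\le S_t/S_f.\tag{13}$$

For $t\ge A$ the right side is at most $\frac{s(0)}{s(f)}\max_{0\le i\le n}z_{t-i}^\theta$. Since $\theta<1$, the $z_t$ are bounded uniformly in $t$ and in the plan.

*Step 1: yield.* For $t\ge A$, equation (1) gives $Y_t/Y_f=\sum_a\pi_az_{t-a+1}^\theta\,q_{at}$, where the sum is over $\pi_a>0$ and

$$q_{at}=\frac{c_a(F_t)}{c_a(f)}\exp\Big(-\sum_{i=1}^np_{a-i}(F_{t-i}-f)\Big).$$

Hölder's inequality and $\log x\le x-1$ give

$$\log\frac{Y_t}{Y_f}\le\theta\Big(\sum_a\pi_az_{t-a+1}-1\Big)+(1-\theta)\log\sum_a\pi_aq_{at}^\nu .$$

The last logarithm has the form in Lemma 1. Subtract $\nu\log F_t$ from it, apply (3), and add that term back. We obtain

$$\sum_{t<T}\log\frac{Y_t}{Y_f}\le\theta\sum_{t<T}(z_t-1)+(1-\theta)\sum_{t<T}\log\sum_a\pi_a\Big(\frac{y_a(F_t)}{y_a(f)}\Big)^\nu+O(1).\tag{14}$$

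*Step 2: recruitment.* The lifetime spawning of a recruit of period $t$, relative to its stationary value, is

$$\sigma_t=\frac1{s(f)}\sum_ag_a\ell_a\exp\Big(-\sum_{j=1}^{a-1}p_jF_{t+j-1}\Big).$$

Sum (13) and group spawning biomass by cohort. Only boundedly many cohorts are cut by the ends of the horizon. Hence, using Young's inequality,

$$\sum_{t<T}z_t\le\sum_{t<T}z_t^\theta\sigma_t+O(1)\le\theta\sum_{t<T}z_t+(1-\theta)\sum_{t<T}\sigma_t^\nu+O(1).$$

Thus $\sum_{t<T}z_t\le\sum_{t<T}\sigma_t^\nu+O(1)$.

As a function of the rates, $\sigma$ is positive, its first derivatives are nonpositive, and its cross derivatives are nonnegative. Since $\nu>1$,

$$\partial_i\partial_j\sigma^\nu=\nu(\nu-1)\sigma^{\nu-2}\,\partial_i\sigma\,\partial_j\sigma+\nu\sigma^{\nu-1}\partial_i\partial_j\sigma\ge0 .$$

Applying (3), with a shift of the time index, gives

$$\sum_{t<T}z_t\le\sum_{t<T}\big(s(F_t)/s(f)\big)^\nu+O(1).$$

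Substitution in (14) proves (6).

If $\Lambda\le0$, then (6) bounds every geometric mean yield by $Y_f$. Applying this to any other stationary population gives $Y_f=MSY$. The last assertion follows because $\Lambda$ is continuous on $(0,\bar F]$ and tends to $-\infty$ at zero. ∎

### Proof of Corollary 2

Let $F_{\max}$ be the maximizer of $y$. For $\alpha>1/s(\bar F)$, stationary recruitment at rate $F$ is $D(\alpha-1/s(F))$. Stationary yield is therefore proportional to $y(F)\,(1-1/(\alpha s(F)))$. Let $f$ be any maximizer of it. As $\alpha\to\infty$, we have $f\to F_{\max}$, and the elasticity $\theta=1/(\alpha s(f))$ tends to zero. Neither quantity depends on $D$.

The function $\Lambda(F)-\log F$ is jointly smooth in $F\in[0,\bar F]$, $f$ near $F_{\max}$ and $\theta$ near zero. At $f=F_{\max}$ and $\theta=0$ we have $\Lambda(F)=\log(y(F)/y(F_{\max}))$. So there is a fixed interval around $F_{\max}$ such that, for large $\alpha$, $\Lambda''<0$ on it and $\Lambda<0$ outside it. The interval contains $f$, and $\Lambda(f)=\Lambda'(f)=0$ by (7). Hence $\Lambda(F)<0$ for $F\ne f$, and Proposition 3 applies.

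It remains to see that the constant plan $f$ attains the bound. Under that plan, for $t\ge A$, the ratio $S_t/S_f$ is a weighted mean of the last $A$ ratios $R_j/R_f$. The elasticity of $\Psi$ lies in $(0,1)$ and is bounded away from one on compact subsets of $(0,\infty)$. So the maximum of $|\log(R_j/R_f)|$ over the last $A$ periods never increases, and it contracts by a fixed factor every $A$ periods. Thus $Y_t\to Y_f$. ∎

### Proof of Proposition 4

*i)* Use (11) with $p<1$, and alternate between $f_1$ and $f_2$. The ratio $r(F)=c(pF)/c(F)$ is strictly increasing, by (10) and the strict monotonicity of $\eta$. The product of the two yields of the cycle exceeds $MSY^2$ by

$$\kappa\,c(f_1)c(f_2)\,\big(r(f_2)-r(f_1)\big)\big(e^{-f_1}-e^{-f_2}\big)>0 .$$

*ii)* Take $p=1$, and fix $m$ and $\bar F$ for which Lemma 3 applies to (11). Let $g_1=0$, $g_2=e^m$ and $D=1/\alpha$, with $\alpha>e^{\bar F}$. Then $R_{t+2}=\Psi(R_te^{-F_t})$, and stationary recruitment is $R(F)=1-e^F/\alpha$.

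Stationary yield is $P+\kappa Q$, now with $P=Rc$ and $Q=Rce^{-F}$. As $\alpha\to\infty$, these functions converge in $C^1[0,\bar F]$ to those of (11), so $\rho$ converges uniformly. Lemma 3 therefore applies for all large $\alpha$ and gives $\kappa$, $f_1$ and $f_2$.

Put $R_{(i)}=R(f_i)$ and $S_{(i)}=R_{(i)}e^{-f_i}$. Alternating the two rates, with $R_t=R(F_t)$, solves the population equations. The yields are $c(f_1)(R_{(1)}+\kappa S_{(2)})$ and $c(f_2)(R_{(2)}+\kappa S_{(1)})$. Their product exceeds $MSY^2$ by

$$\kappa\,c(f_1)c(f_2)\,(R_{(1)}-R_{(2)})(S_{(1)}-S_{(2)})>0 .\qquad∎$$

### Proof of Proposition 5

The set of plans is compact in the product topology. The objective is $\sum_t\beta^t\log(F_t/\bar F)$ plus a continuous function, so it is upper semicontinuous. It is finite at positive constant plans. Hence optimal plans exist, have positive rates, and satisfy the first order conditions.

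*a)* For $t\ge A$,

$$\beta^{-t}\frac{\partial W}{\partial F_t}=\sum_{i=0}^n\beta^i\,\partial_iG(F_{t+i},\dots,F_{t+i-n})-C'(F_t)=:\mathcal E(F_{t-n},\dots,F_{t+n}).$$

This is $1/F_t$ plus a bounded continuous function. The first order conditions therefore keep $F_t$ away from zero. By supermodularity, $\mathcal E$ is nondecreasing in every argument except the central one. Also $\mathcal E(F\mathbf 1)=M_\beta(F)$.

Let $u=\limsup F_t$. Choose dates along which $F_t\to u$ and the whole vector $(F_{t-n},\dots,F_{t+n})$ converges, say to $x$. Then $x\le u\mathbf 1$ with central coordinate $u$, so

$$0\le\mathcal E(x)\le M_\beta(u).$$

Since $M_\beta<0$ on $(F^+,\bar F]$, we get $u\le F^+$.

Let $l=\liminf F_t$. If $l=\bar F$, then $l\ge F^-$. Otherwise the first order condition is eventually an equality along dates with $F_t\to l$. The same argument gives a limit vector $x$ with $0=\mathcal E(x)\ge M_\beta(l)$. Since $M_\beta>0$ on $(0,F^-)$, we get $l\ge F^-$.

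*b)* For a history $h=(F_{-1},\dots,F_{-n})\in[0,\bar F]^n$ and a plan $\mathbf F$, let

$$W(h,\mathbf F)=\sum_{t\ge0}\beta^t\big[G(F_t,\dots,F_{t-n})-C(F_t)\big].$$

An equilibrium initial population corresponds to a constant history.

Let $h\le h'$, and let $\mathbf F$ and $\mathbf F'$ be optimal for $h$ and $h'$. Writing $\wedge$ and $\vee$ for pointwise minimum and maximum, supermodularity gives

$$W(h,\mathbf F\wedge\mathbf F')+W(h',\mathbf F\vee\mathbf F')\ge W(h,\mathbf F)+W(h',\mathbf F').$$

So $\mathbf F\wedge\mathbf F'$ is optimal for $h$, and $\mathbf F\vee\mathbf F'$ is optimal for $h'$. The optimal plans for $h$ thus form a compact lattice. It has a greatest and a least element, and both are nondecreasing in $h$.

By the principle of optimality, the tail of the greatest optimal plan is the greatest optimal plan for the next history. The histories along it therefore satisfy $h_{t+1}=\Theta(h_t)$ for a nondecreasing map $\Theta$.

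If $h_0$ is constant, then $h_1$ differs from it in at most one coordinate. So $h_1\ge h_0$ or $h_1\le h_0$, and by induction the whole sequence is monotone. The plan converges, and the first order conditions show that its limit is a stationary rate. The same holds for the least optimal plan.

*c)* Apply (2), with base point $f$, to $G-\log x_0$. Add back the logarithm and sum with discounting. The terms belonging to the initial history vanish, so

$$W(f\mathbf 1,\mathbf F)\le\frac{\log\mathcal Y(f)-C(f)}{1-\beta}+\sum_{t\ge0}\beta^t\int_f^{F_t}M_\beta(r)\,dr .$$

Every integral is nonpositive, and the constant plan attains the first term.

*d)* Let $f^+$ be the limit of the greatest optimal plan from the history $\bar F\mathbf 1$. Let $f^-$ be the limit of the least optimal plan from the history $0$. Both exist and are stationary rates, by the proof of b). From period $A$ on, any optimal plan is optimal for some history, so it lies between these two plans. It suffices to show that $f^-=f^+$.

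The optimal value is continuous in $h$, because $W$ is Lipschitz in $h$ uniformly over plans of finite value. Since $W$ is upper semicontinuous, a limit of optimal plans is optimal for the limit history. Passing to the limit along tails shows that the constant plan $f^\pm$ is optimal from the history $f^\pm\mathbf 1$.

Compare it with the constant plan at the maximizer $F^\circ$ of $w$. That plan earns $w(F^\circ)$ in every period after the first $n$. Hence

$$w(f^\pm)\ge w(F^\circ)-K(1-\beta),$$

with $K$ independent of $\beta$. So $f^\pm\to F^\circ$ as $\beta\to1$.

On a small fixed interval around $F^\circ$, $M_\beta'$ converges uniformly to $w''<0$. For $\beta$ near one, $M_\beta$ has at most one zero there. Thus $f^-=f^+$. ∎

### Proof of Proposition 7

The proofs of the results listed use Assumption 1 only through the supermodularity of $G$, so it suffices to establish that.

Let $\pi_a$, $a=1,\dots,10$, be the catch shares at a point $x$. By (9) and (10), we need nonnegative covariances among sequences of the form $X_a=\chi(p_{a-i})$. Here $\chi(p)=p$ if $i\ge1$, and $\chi(p)=\eta(px_0,m)$ if $i=0$.

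In both cases $\chi$ is increasing and concave. Indeed, with $z=x+m$, we have $\partial_x^2\eta=2\tau'(z)+x\tau''(z)$. This is negative if $\tau''(z)\le0$. Otherwise it is at most $(z\tau(z))''$, which is nonpositive because $z/(e^z-1)$ is convex.

We use Chebyshev's inequality for sequences that are monotone in mean (Biernacki, 1951). Let $\Pi_a=\sum_{j\le a}\pi_j$, and let $\bar X_a$ be the $\pi$-weighted mean of $X_1,\dots,X_a$. Adding one age at a time gives the identity

$$\mathrm{Cov}_\pi(X,Z)=\sum_{a\ge2}\frac{\pi_a\Pi_{a-1}}{\Pi_a}(X_a-\bar X_{a-1})(Z_a-\bar Z_{a-1}).$$

It is therefore enough to show that $X_a\ge\bar X_{a-1}$ for each of our sequences.

At every age except $a=4+i$, the term $X_a$ is at least as large as all earlier ones. At $a=4+i\le10$, concavity of $\chi$ gives

$$\sum_{j<a}\pi_j(X_a-X_j)\ge\chi'(1.03)\,\big(0.49\,\pi_{2+i}-0.12\,\pi_{3+i}\big).$$

So it suffices that $\pi_{a+1}/\pi_a\le4$ for $a\ge2$.

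The catch fraction $c(x)$ increases and $c(x)/x$ decreases. Hence $c_{a+1}/c_a\le\max(1,p_{a+1}/p_a)$. With constant recruitment, the ratio of the abundances of ages $a+1$ and $a$ is

$$\exp\Big(-m-\sum_{i\ge1}(p_{a+1-i}-p_{a-i})x_i\Big).$$

This is at most $1$ for $a\le3$, and at most $e^{0.12\bar F}<1.44$ for $a\ge4$.

When $v_a$ is price times weight, the table gives these upper bounds for $(v_{a+1}/v_a)\max(1,p_{a+1}/p_a)$:

| $a$ | 2 | 3 | 4 | 5 | 6 | 7 | 8, 9 |
|---|---|---|---|---|---|---|---|
| Bound | 3.71 | 2.09 | 2.77 | 2.25 | 1.59 | 1.63 | 1 |

They also hold when $v_a$ is weight, because prices do not fall with age. Since $2.77\times1.44<4$, every ratio $\pi_{a+1}/\pi_a$ with $a\ge2$ is below 4. ∎

## References

[S] The source manuscript, on optimal harvesting in the stochastic cohort model of Virtual Population Analysis, with an application to the Northern Stock of hake.

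Amir, R., L. J. Mirman and W. R. Perkins (1991). One-sector nonclassical optimal growth: optimality conditions and comparative dynamics. *International Economic Review* 32.

Belyakov, A. O. and V. M. Veliov (2014). Constant versus periodic fishing: age structured optimal control approach. *Mathematical Modelling of Natural Phenomena* 9.

Biernacki, M. (1951). Sur une inégalité entre les intégrales due à Tchébyscheff. *Annales Universitatis Mariae Curie-Skłodowska A* 5.

Clark, C. W., G. Edwards and M. Friedlaender (1973). Beverton–Holt model of a commercial fishery: optimal dynamics. *Journal of the Fisheries Research Board of Canada* 30.

Da Rocha, J. M., J. García-Cutrín, M. J. Gutiérrez and J. Touza (2016). A note on CES preferences in age-structured models. MPRA Paper 75344.

Da Rocha, J. M., M. J. Gutiérrez and L. T. Antelo (2012). Pulse vs. optimal stationary fishing: the Northern Stock of hake. *Fisheries Research* 121–122.

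De Lara, M., P. Gajardo and H. Ramírez (2009). Viable harvest of monotone bioeconomic models. arXiv:0906.4842.

Deriso, R. B. (1985). Risk adverse harvesting strategies. In M. Mangel (ed.), *Resource Management*, Lecture Notes in Biomathematics 61. Springer.

Hannesson, R. (1975). Fishery dynamics: a North Atlantic cod fishery. *Canadian Journal of Economics* 8.

Lorentz, G. G. (1953). An inequality for rearrangements. *American Mathematical Monthly* 60.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B* 80.

Spulber, D. F. (1983). Pulse fishing and stochastic equilibrium in the multicohort fishery. *Journal of Economic Dynamics and Control* 6.

Steinshamn, S. I. and P. Golubtsov (2014). A bioeconomic analysis of an age-structured fish stock continuous in time and age. SNF Working Paper 15/14.

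Tahvonen, O. (2009a). Economics of harvesting age-structured fish populations. *Journal of Environmental Economics and Management* 58.

Tahvonen, O. (2009b). Optimal harvesting of age-structured fish populations. *Marine Resource Economics* 24.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.
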